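# Limits of locality in nonparametric calibration of exponential Lévy models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal order of the length of honest confidence intervals in finite activity exponential Lévy models with volatility zero. The Lévy density lies in the Belomestny–Reiß class of smoothness $s$, and option prices of one maturity are observed in Gaussian white noise whose level depends on the strike. Requesting $n$ quotes in two rounds improves the rates from $n^{-(s+k)/(2s+5)}$ to $n^{-(s+k)/(2s+4)}$, where $k=2,1,0$ for the drift, the intensity and a value of the density. Further rounds do not improve them. For the density, distant strikes set a second limit. Noise of level $\eta$ outside a fixed, sufficiently large interval of better quotes adds $\eta+(\eta^4\log(1/\eta))^{2s/(4s+9)}$ to the length. Having no quotes beyond large log-strikes $\pm A$ adds $e^{-A(2s+1)/(s+1)}$. Both terms are sharp up to constants.

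## 1 Introduction

Option quotes are plentiful and precise near the money. Far from the money they are scarce or missing. To assess the error of a calibrated model, one should therefore know which strikes carry the information about which parameter.

We study this question when the risk-neutral stock price is $S_t=Se^{rt+X_t}$ and $X$ is a compound Poisson process with drift $\gamma$, intensity $\lambda$ and Lévy density $\nu$. Write $\mu(x)=e^x\nu(x)$. For one maturity $T$, noise level $\epsilon$ and $s$ derivatives of $\mu$, Belomestny and Reiß [2] obtained the minimax rates $\epsilon^{2(s+k)/(2s+5)}$, where $k=2,1,0$ for $\gamma,\lambda,\mu(x)$.

Söhl [13] proved asymptotic normality of their spectral estimators under noise $\epsilon\rho(y)$ with a fixed profile $\rho$. His Theorem 1 shows that for volatility zero the profile matters only locally. The limit variances depend on it through $\rho(T\gamma)$ for $\gamma$ and $\lambda$, and through $\rho(x+T\gamma)$ for $\mu(x)$. Taken at face value, these formulas suggest that the intervals can be shortened indefinitely by concentrating quotes at two strikes, and that all other strikes are irrelevant. We determine how far each suggestion is true.

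The two strikes depend on the unknown drift, and no design fixed in advance improves the rates. A second round of quotes does improve them, and no number of rounds gives a better order. The drift becomes estimable at the parametric rate, and we find its optimal asymptotic variance.

The other strikes are irrelevant to the rates for $\gamma$ and $\lambda$, but not for $\mu(x)$. Two large jumps of opposite sign can imitate one jump of size $x$, and only distant options tell these events apart. We find the exact order of the resulting error when distant quotes are noisy and when they are missing. In the second case we also construct an honest interval which avoids this error at models whose jumps stay well inside the quoted range.

The existing rate results at a fixed maturity impose conditions under which these effects do not arise. In [2] and in the work of Trabs [15] on self-decomposable models, the strike range grows fast enough for truncation to be negligible. The intervals of Söhl and Trabs [14] use finite sample variances of the linearized error for a given design. Qin and Todorov [11] let the maturity tend to zero, which suppresses multiple jumps. Whether part of an infinitely divisible law determines the rest is a classical question, see Ibragimov [8] for half-lines.

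Several of our tools come from other problems. Two-stage sampling is known to accelerate the estimation of change points [10] and maxima [1], and change points under indirect observation are treated in [7]. The elbow in the rates for quadratic functionals goes back to Bickel and Ritov [3]. The power $\eta^{8s/(4s+9)}$ corresponds to the rate of Butucea [4] for such functionals when the degree of ill-posedness is two. Mixing over random signs is Ingster's method [9]. The use of positivity to control mass outside a support is familiar from sparse recovery [6].

Section 2 sets up the model and the estimators. Section 3 contains the theorems and Section 4 their consequences. Section 5 concludes, and the lemmas are proved in Section 6.

## 2 The model and the estimators

### 2.1 The model

Fix $T>0$, $R>1$, an integer $s\ge1$, a point $x\in\mathbb R$ and a level $\alpha\in(0,1/2)$. We have $\lambda=\int e^{-y}\mu(y)\,dy$, and the martingale condition reads $\gamma=\lambda-\int\mu$. A model is thus determined by $\mu$. Let $\mathcal G_s$ consist of all $s$ times weakly differentiable $\mu\ge0$ with
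$$
|\gamma|\le R,\quad \lambda\le R,\quad \mathbb E e^{2X_T}\le R,\quad \max_{0\le j\le s}\|\mu^{(j)}\|_2\le R,\quad \|\mu^{(s)}\|_\infty\le R. \tag{2.1}
$$
This is the class $\mathcal G_s(R,0)$ of [2, 13].

The option function $\mathcal O(y)$ equals $\mathbb E(e^{X_T}-e^y)_+$ for $y\ge0$ and $\mathbb E(e^y-e^{X_T})_+$ for $y<0$. A *round* of quotes with *precision* $p\ge0$ is the observation
$$
dZ(y)=\mathcal O(y)\,dy+p(y)^{-1/2}\,dW(y), \tag{2.2}
$$
where $W$ is a two-sided Brownian motion. Nothing is observed where $p=0$. In the notation of [13], $p=(\epsilon\rho)^{-2}$. As explained there, $n$ quotes with unit error variance and strike density $f$ correspond to $p=nf$.

A *sequential design with budget $n$* consists of finitely many rounds with independent Brownian motions. Each precision $p_j$ may depend on the earlier rounds, and $\sum_j\int p_j\le n$. A *fixed design* has one round. We allow randomized procedures. By sufficiency, a round with precision $p+p'$ can then be split into independent rounds with precisions $p$ and $p'$.

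Throughout, $\vartheta$ is one of $\gamma,\lambda,\mu(x)$, and $k=2,1,0$ respectively. An interval is *honest* if it covers $\vartheta$ with probability at least $1-\alpha$ under every $\mu\in\mathcal G_s$. The *optimal length* $\ell(\vartheta)$ is the infimum of all $l$ for which some honest interval always has length at most $l$.

Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s,R,T,x,\alpha$. The symbols $O_P$ and $o_P$ are uniform over $\mathcal G_s$. We write $\Phi$ for the standard normal distribution function and set $\kappa=s/(s+1)$. We fix a smooth even function $\zeta$ which is nonincreasing on $[0,\infty)$, equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.

### 2.2 The estimation method

Let $\mathcal Fg(u)=\int e^{iuy}g(y)\,dy$ and $Lg=g''-g'$, so that $\mathcal F(Lg)=iu(1+iu)\mathcal Fg$. Consider the probability measure $M(dy)=e^y\,\mathbb P(X_T\in dy)$. The Lévy–Khintchine formula and the formula of Carr and Madan [5] give
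$$
\mathcal FM(u)=e^{T\psi(u)}=1+iu(1+iu)\mathcal{FO}(u),\qquad \psi(u)=i\gamma u+\gamma-\lambda+\mathcal F\mu(u). \tag{2.3}
$$
With $\delta_a$ the Dirac measure at $a$ and $\delta=\delta_0$, this means
$$
M=\delta+L\mathcal O=c\,\bigl(\delta_a+q(\cdot-a)\bigr), \tag{2.4}
$$
where
$$
a=T\gamma,\qquad c=e^{T(\gamma-\lambda)}=e^{-T\int\mu}\in[e^{-2TR},1],\qquad q=\sum_{j\ge1}\frac{(T\mu)^{*j}}{j!}.
$$
For $g\in C_c^\infty$ with $\int(g''+g')^2/p<\infty$ we therefore observe
$$
\hat M(g):=g(0)+\int(g''+g')\,dZ\ \sim\ N\Bigl(\int g\,dM,\ \int\frac{(g''+g')^2}{p}\Bigr). \tag{2.5}
$$

We split $T\mu(x)$ into the local part $q(x)$ and the remainder $T\mu(x)-q(x)$, which is due to multiple jumps. The two parts are estimated at different resolutions.

*The local part.* Choose smooth kernels $K$ and $J$ supported in $[-1,1]$. Let $K=1$ on $[-\frac12,\frac12]$ and $\int y^jK=0$ for $0\le j\le s$. Let $\int J=1$ and $\int y^jJ=0$ for $1\le j<s$, and put $J_h=h^{-1}J(\cdot/h)$. Given a pilot estimate $a^\circ$ of $a$, set
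$$
\hat c=\hat M\Bigl(K\bigl(\tfrac{\cdot-a^\circ}{h}\bigr)\Bigr),\qquad
\hat a=a^\circ+\hat c^{-1}\hat M\Bigl((\cdot-a^\circ)K\bigl(\tfrac{\cdot-a^\circ}{h}\bigr)\Bigr), \tag{2.6}
$$
$$
\hat q(y)=\hat c^{-1}\hat M\bigl(J_h(\cdot-\hat a-y)\bigr)-J_h(-y). \tag{2.7}
$$
Here $\hat c$ is projected onto $[e^{-2TR},1]$ and $\hat a$ onto $[a^\circ-h,a^\circ+h]$ before further use. We compute (2.6) and (2.7) from two independent halves of a round. We put $\hat\gamma=\hat a/T$ and $\hat\lambda=(\hat a-\log\hat c)/T$.

*The remainder.* For a global noise level $\eta$ let
$$
B=2\log(1/\eta),\qquad U_\eta=\bigl(\eta^4\log(1/\eta)\bigr)^{-1/(4s+9)},\qquad U=\min(U_\eta,h^{-1/2}).
$$
Put $\hat\varphi(u)=1+iu(1+iu)\int_{-B}^Be^{iuy}\,dZ(y)$ and $\hat Q(u)=\hat c^{-1}e^{-i\hat au}\hat\varphi(u)$. Define
$$
T\hat\mu(x)=\hat q(x)+\frac1{2\pi}\int_{-U}^U\bigl(\log\hat Q(u)-\hat Q(u)+1\bigr)e^{-iux}\,du. \tag{2.8}
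$$
The logarithm is the continuous one that is real at zero. If $\hat Q$ has a zero in $[-U,U]$, the integral is omitted.

### 2.3 Discussion of the model

Like [13], we prove upper bounds in the white noise model. The lower bounds in Theorems 1 and 2 also hold for $n$ individual quotes with independent standard normal errors. One only has to replace $p$ by the counting measure of the strikes in their proofs. The two models used for the truncation term in Theorem 4 have identical prices at all quoted strikes, so that bound does not depend on the error distribution.

## 3 Optimal lengths

### 3.1 The main results

Let $A_0\ge TR+|x|+2$ be a sufficiently large constant, fixed in the proof of Theorem 4. We first record that the rates for $\gamma$ and $\lambda$ do not depend on distant strikes. The lower bounds in this proposition are those of [2].

**Proposition 1.** *Let $p=\epsilon^{-2}$ on $[-A_0,A_0]$ and $p\le\epsilon^{-2}$ elsewhere. For small $\epsilon$ we have $\ell(\vartheta)\gtrsim\epsilon^{2(s+k)/(2s+5)}$. For $\gamma$ and $\lambda$ this order is attained.*

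*Proof.* Take $h=\epsilon^{2/(2s+5)}$. For the upper bounds, split the data and apply both parts of Lemma 1. For the lower bounds, apply Lemma 5 with $t=\beta h^{s+k}$. Then $\int(\tilde{\mathcal O}-\mathcal O)^2p\lesssim\beta^2h^{2s+5}\epsilon^{-2}=\beta^2$, and Lemma 4 applies for small $\beta$. ∎

The first theorem shows how much can be gained by choosing the strikes. Let $\ell_n^{\rm fix}$ and $\ell_n^{\rm seq}$ be the infima of $\ell$ over fixed and sequential designs with budget $n$.

**Theorem 1.** *As $n\to\infty$,*
$$
\ell_n^{\rm fix}(\vartheta)\asymp n^{-(s+k)/(2s+5)},\qquad \ell_n^{\rm seq}(\vartheta)\asymp n^{-(s+k)/(2s+4)}.
$$
*One design with two rounds attains the second rate for $\gamma$, $\lambda$ and $\mu(x)$.*

*Proof. Upper bounds.* Spread half of the budget uniformly over $[-\log n,\log n]$. The noise level there is $\eta=(4\log n/n)^{1/2}$. Lemma 1(i) gives a pilot $a^\circ$ of accuracy $\sqrt\eta=o(n^{-1/6})$.

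For the sequential design put $h=n^{-1/(2s+4)}$ and spread the other half over $a^\circ+\{0,x\}+[-2h,2h]$. For the fixed design put $h=n^{-1/(2s+5)}$ and spread it over $[-A_0,A_0]$. In both cases $p\gtrsim h^{-2s-5}$ on the set required in Lemma 1(ii). This gives the claims for $\gamma$ and $\lambda$.

Lemma 2 gives the claim for $\mu(x)$. Indeed, $\eta+U_\eta^{-2s}=o(h^s)$ because $\min\{\frac12,\frac{4s}{4s+9}\}>\frac s{2s+4}$.

*Lower bounds.* Apply Lemma 5 with $t=\beta h^{s+k}$. For every sequential design,
$$
\sum_j\int(\tilde{\mathcal O}-\mathcal O)^2p_j\le n\|\tilde{\mathcal O}-\mathcal O\|_\infty^2\lesssim\beta^2nh^{2s+4}.
$$
Take $h=n^{-1/(2s+4)}$ and use Lemma 4.

For a fixed design, the integral over $a\in\mathbb R$ of $\int_{|y-a-y_0|\le2h}p(y)\,dy$ is at most $4hn$, where $y_0$ is as in Lemma 5. In the family $(\mu_\theta)$ of that lemma, $a$ runs through a fixed interval. Some member therefore has $\int_{|y-a-y_0|\le2h}p\lesssim hn$. For this member (6.5) gives $\int(\tilde{\mathcal O}-\mathcal O)^2p\lesssim\beta^2nh^{2s+5}$. Take $h=n^{-1/(2s+5)}$ and use Lemma 4. ∎

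For the drift the sequential rate is $n^{-1/2}$, whatever $s$ is. Here we can also identify the constant. We use the norm
$$
\|f\|_*=\int e^{|y|}|f(y)|\,dy+\max_{0\le j\le s}\|f^{(j)}\|_2+\|f^{(s)}\|_\infty .
$$

**Theorem 2.** *(i) There are designs with two rounds and budget $n$, and estimators $\hat\gamma_n,\hat c_n$, none of them depending on $s$, such that uniformly over $\mathcal G_1\supset\mathcal G_s$*
$$
\hat c_n-c\xrightarrow{\mathbb P}0,\qquad \tfrac12T\hat c_n\sqrt n\,(\hat\gamma_n-\gamma)\xrightarrow{d}N(0,1).
$$

*(ii) Let $\mu$ satisfy (2.1) with strict inequalities, and let $\mu(0)>0$. Let $\tilde\gamma_n$ be estimators based on arbitrary sequential designs with budget $n$. Suppose that $\sqrt n(\tilde\gamma_n-\gamma_n)\xrightarrow{d}N(0,\varsigma^2)$ under every sequence $\mu_n\in\mathcal G_s$ with $\|\mu_n-\mu\|_*\to0$, where $\gamma_n$ is the drift of $\mu_n$. Then*
$$
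\varsigma\ge\frac2{Tc}=\frac2Te^{T(\lambda-\gamma)}.
$$

*Proof.* (i) The inclusion of classes follows from $\|\mu'\|_\infty^2\le\|\mu'\|_2\|\mu''\|_2$. Spend $n_1=n/\log n$ uniformly on $[-TR-2,TR+2]$. Lemma 1 with $s=1$ gives $\hat a-a=O_P(n_1^{-3/7})$ and $\hat c_n-c=O_P(n_1^{-2/7})$.

Let $b=n^{-2/5}$, $h=n^{-1/5}$ and
$$
g(y)=\zeta(y/h)\int_0^y\zeta(v/b)\,dv .
$$
Then $g(y)=y$ for $|y|\le b/2$ and $\|g\|_1\le2bh=o(n^{-1/2})$. Since $\|\zeta'\|_1=2$, we also have $\|g''+g'\|_1=2+O(b/h)$.

Spend the remaining budget with precision proportional to $|g''+g'|(\cdot-\hat a)$, and set
$$
T\hat\gamma_n=\hat a+\hat c_n^{-1}\hat M\bigl(g(\cdot-\hat a)\bigr).
$$
By (2.5), the noise $\xi$ in the last statistic is independent of the first round. It is centered normal with variance $\|g''+g'\|_1^2/(n-n_1)=(4+o(1))/n$. With probability tending to one $|\hat a-a|\le b/2$, and then
$$
T\hat\gamma_n-a=(c/\hat c_n-1)(a-\hat a)+O(bh)+\xi/\hat c_n=\xi/\hat c_n+o_P(n^{-1/2}).
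$$

(ii) Fix a small $h$ and let $\mu_n$ be the alternative of Lemma 5 for $\gamma$ with $t=T/\sqrt n$. Then $\gamma_n=\gamma+n^{-1/2}$ and $\|\mu_n-\mu\|_*\to0$. By (6.5), Lemma 4(ii) applies with $\sqrt v=\frac T2(ce^t+Ch)$.

The probability of $\{\sqrt n(\tilde\gamma_n-\gamma)>\frac12\}$ tends to $\Phi(-1/(2\varsigma))$ under $\mu$ and to $\Phi(1/(2\varsigma))$ under $\mu_n$. Hence $1/\varsigma\le\frac T2(c+Ch)$. Let $h\to0$. ∎

We turn to the influence of distant strikes on $\mu(x)$. Let $q^-=\sum_{j\ge1}(-T\mu)^{*j}/j!$, so that $(\delta+q)*(\delta+q^-)=\delta$.

**Theorem 3.** *Fix $A\ge A_0$. Let $p=\epsilon^{-2}$ on $[-A,A]$ and $p=\eta^{-2}$ elsewhere, where $0<\epsilon\le\eta$ and $\eta$ is small enough. With constants that may depend on $A$,*
$$
\ell(\mu(x))\asymp\epsilon^{2s/(2s+5)}+\eta+\bigl(\eta^4\log(1/\eta)\bigr)^{2s/(4s+9)}. \tag{3.1}
$$
*The last two terms remain lower bounds if $\mathcal O$ is known exactly on $[-A,A]$. If $s\ge3$, $\eta\to0$ and $\epsilon^{2s/(2s+5)}=o(\eta)$, then for every $\mu\in\mathcal G_s$ the estimator (2.8) with $h=\epsilon^{2/(2s+5)}$ satisfies*
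$$
\frac{\hat\mu(x)-\mu(x)}\eta\xrightarrow{d}N\Bigl(0,\ \frac1{(Tc)^2}\int_{|y|>A}(Lq^-)(x+a-y)^2\,dy\Bigr). \tag{3.2}
$$

*Proof.* Construct the local estimators as in Proposition 1. Lemma 2, applied to the unsplit data, gives the upper bound in (3.1). It also gives (3.2), since $U_\eta^{-2s}=o(\eta)$ for $s\ge3$ and $\epsilon=o(\eta)$. The first term of the lower bound comes from Proposition 1, and the other two from Lemma 7. ∎

In the last theorem distant quotes are missing, and the range may grow at any speed.

**Theorem 4.** *Let $p=\epsilon^{-2}\mathbf 1_{[-A,A]}$. For small $\epsilon$ and uniformly in $A\ge A_0$,*
$$
\ell(\mu(x))\asymp\epsilon^{2s/(2s+5)}+e^{-A(2s+1)/(s+1)}. \tag{3.3}
$$
*Moreover, there is an interval which is honest over $\mathcal G_s$, attains (3.3), and under every $\mu\in\mathcal G_s$ has with probability at least $1-\alpha$ a length*
$$
\lesssim\ \epsilon^{2s/(2s+5)}+e^{-As/(s+1)}\int_{|y|>A-A_0}\mu(y)\,dy. \tag{3.4}
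$$

*Proof.* The lower bound follows from Proposition 1, Lemma 8 and Lemma 4(i).

For the upper bound let $h=\epsilon^{2/(2s+5)}$ and $B=\min(A,\log(1/\epsilon))-TR-2$. Define
$$
d_B\bigl((c,q),(\tilde c,\tilde q)\bigr)=|c-\tilde c|+|q-\tilde q|(x)+\int_{-B}^B|q-\tilde q|(y)\bigl(e^{-\kappa|y|}+B^{-1}\bigr)dy. \tag{3.5}
$$
Lemma 1 with $Y=[-B,B]$ yields a constant $C$ such that $d_B((\hat c,\hat q),(c,q))\le Ch^s$ with probability at least $1-\alpha$. Take the convex hull of the values $\tilde\mu(x)$ over all $\tilde\mu\in\mathcal G_s$ with $d_B((\hat c,\hat q),(\tilde c,\tilde q))\le Ch^s$. This interval is honest.

Let $b$ be the constant of Lemma 3. Choose $A_0\ge TR+|x|+2+b$ so large that Lemma 8 holds for $A\ge A_0$. Lemma 3 applies to any two retained models with $r=2Ch^s$. Moreover $(Br)^{1+\kappa}\lesssim r$, since $B\le\log(1/\epsilon)$.

If $A\le\log(1/\epsilon)$, we obtain (3.4) for every retained $\mu$, in particular for the true one when it is retained. If $A>\log(1/\epsilon)$, the last term in Lemma 3 is $O(\epsilon)$ and the same conclusion holds. By (6.1) the integral in (3.4) is $O(e^{-A})$, which proves (3.3). ∎

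### 3.2 Discussion of the results

There is no conflict with Theorem 1 of [13], where the noise profile is fixed and the first term of (3.1) dominates. Theorem 3 shows what happens as the local noise becomes small compared with the rest. The length stops decreasing at the order $\eta$ for $s\ge3$. Up to logarithms, it stops at $\eta^{16/17}$ for $s=2$ and at $\eta^{8/13}$ for $s=1$. In the regime of (3.2), the limit variance comes entirely from the distant strikes.

The exponent in (3.3) has a simple meaning. The class allows a bump in $\mu$ of mass about $e^{-A}$ near each of the points $\pm A$. Smoothness forces its width $h$ to satisfy $h^{s+1}\gtrsim e^{-A}$. The convolution of the two narrowest such bumps has height $h^{2s+1}$.

The bound (3.4) relies on $\mu\ge0$. The kink of $\mathcal O$ at $T\gamma$ reveals the total mass of $\mu$. If the visible jumps account for all of it, no mass is left for large jumps. At a model supported in $[-A+A_0,A-A_0]$, a fixed strike range therefore gives the full rate, although the interval does not assume bounded jumps.

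## 4 Applications

### 4.1 An adaptive interval for the drift

**Corollary.** *For the design of Theorem 2, the coverage of*
$$
\Bigl[\hat\gamma_n-\frac{2\Phi^{-1}(1-\alpha/2)}{T\hat c_n\sqrt n},\ \hat\gamma_n+\frac{2\Phi^{-1}(1-\alpha/2)}{T\hat c_n\sqrt n}\Bigr]
$$
*tends to $1-\alpha$ uniformly over $\mathcal G_1$. Its length has the order of $\ell_n^{\rm seq}(\gamma)$ for every $s\ge1$.*

This follows from Theorems 1 and 2. Söhl [13] asks whether confidence intervals for the scalar parameters can adapt to the smoothness. For the drift at volatility zero they can, once a second round is allowed. The corollary makes no claim about a single round.

### 4.2 Requirements on distant quotes

In the setting of Theorem 3, the rate $\epsilon^{2s/(2s+5)}$ for $\mu(x)$ is attainable if and only if
$$
\eta\lesssim\epsilon^{2s/(2s+5)}\quad(s\ge3),\qquad \eta^4\log(1/\eta)\lesssim\epsilon^{(4s+9)/(2s+5)}\quad(s=1,2).
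$$
In the setting of Theorem 4, it is attainable if and only if
$$
A\ge\frac{2s(s+1)}{(2s+1)(2s+5)}\log(1/\epsilon)-O(1).
$$
The constant is always below $1/2$ and equals $4/15$ for $s=2$. In comparison, the sufficient condition in [2, 15] is $e^{-A}\lesssim\Delta^2$, where the strike mesh $\Delta$ satisfies $\Delta^{3/2}\le\epsilon$. It requires a constant of at least $4/3$.

The simulations in [13, 14] use normally distributed log-strikes with variance $1/2$. The $j/(n+1)$-quantiles of this law are bounded by $\sqrt{\log(n+1)}$ in absolute value. By Lemma 8, the optimal length for $\mu(x)$ over $\mathcal G_s$ under this quantile design is $\gtrsim e^{-2\sqrt{\log(n+1)}}$, even with exact quotes. Thus no polynomial rate holds uniformly over the class. This worst-case statement does not concern the particular models simulated there.

## 5 Conclusion

At volatility zero, the local form of the asymptotic variances can be turned into better rates, but only with a second round of quotes. For the Lévy density, locality has two further limits, set by the precision and by the range of the distant quotes. We have found the exact order in each case. We have not treated positive volatility, or distant quotes of finite precision combined with a growing $A$. Sharp constants were obtained only for the drift.

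## 6 Auxiliary results and remaining proofs

We have $\log\mathbb Ee^{2X_T}=T(2\gamma-\lambda+\int e^y\mu)$ and $\|f*g\|_*\le\|f\|_*\int e^{|y|}|g|$. Hence, uniformly over $\mathcal G_s$,
$$
\|\mu\|_*+\|q\|_*+\|q^-\|_*\lesssim1. \tag{6.1}
$$
In particular these functions are bounded and Lipschitz. Conversely, since $R>1$, every $\mu\ge0$ with small $\|\mu\|_*$ satisfies (2.1) strictly. We also have $\mathcal O(y)\le Re^{-|y|}$ and $|\mathcal FM|\ge e^{-4TR}$.

On a half-line or on $\mathbb R$, smoothing with a one-sided kernel gives $\|f\|_\infty\lesssim t^{-1}\|f\|_1+t^s\|f^{(s)}\|_\infty$ for all $t>0$. Optimizing over $t$ and using (6.1) on half-lines, we get
$$
\|f\|_\infty\lesssim\|f\|_1^\kappa\,\|f^{(s)}\|_\infty^{1-\kappa},\qquad |q^-(y)|\lesssim e^{-\kappa|y|}. \tag{6.2}
$$
For $\|H\|_1<1$ we write $\log(\delta+H)=\sum_{j\ge1}(-1)^{j-1}H^{*j}/j$.

### 6.1 The local estimators

**Lemma 1.** *(i) If $p\gtrsim\epsilon^{-2}$ on $[-TR-1,TR+1]$, there is an estimator $a^\circ$ with $|a^\circ|\le TR+\sqrt\epsilon$ and $\mathbb P(|a^\circ-a|\le\sqrt\epsilon)\to1$ uniformly as $\epsilon\to0$.*

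*(ii) Let $h\to0$ and $\mathbb P(|a^\circ-a|\le h/2)\to1$ uniformly. Let $0\in Y\subset\mathbb R$, and let a further round have $p\gtrsim h^{-2s-5}$ on $a^\circ+Y+[-2h,2h]$. Then, uniformly over probability measures $\pi$ on $Y$,*
$$
\hat a-a=O_P(h^{s+2}),\qquad \hat c-c=O_P(h^{s+1}),\qquad \int|\hat q-q|\,d\pi=O_P(h^s).
$$

*Proof.* (i) Let $a^\circ$ maximize $\hat M(\zeta((\cdot-b)/\sqrt\epsilon))$ over $b\in\sqrt\epsilon\,\mathbb Z$ with $|b|\le TR+\sqrt\epsilon$. The mean is at least $c$ at the grid point nearest to $a$. It is $O(\sqrt\epsilon)$ if $|b-a|>\sqrt\epsilon$. There are $O(\epsilon^{-1/2})$ grid points, and the standard deviations are $O(\epsilon^{1/4})$. A Gaussian tail bound and a union bound finish the proof.

(ii) Condition on $a^\circ$ with $|a^\circ-a|\le h/2$. By (2.4), Taylor's formula for $q$ and the vanishing moments of $K$, the two statistics $\hat M(\cdot)$ in (2.6) have means
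$$
c+O(h^{s+1})\qquad\text{and}\qquad c(a-a^\circ)+O(h^{s+2}).
$$
By (2.5), their standard deviations are $O(h^{s+1})$ and $O(h^{s+2})$. The projections do not increase the errors, so the first two claims follow.

Now condition also on $\hat a$ and $\hat c$. Then $\hat q(y)$ has standard deviation $O(h^s)$ and mean
$$
\frac c{\hat c}\bigl(J_h(a-\hat a-y)+q(y+\hat a-a)+O(h^s)\bigr)-J_h(-y).
$$
This differs from $q(y)$ by $O(h^s+h^{-1}|\hat c-c|+h^{-2}|\hat a-a|)$. Integrate with respect to $\pi$ and apply Markov's inequality. ∎

### 6.2 The contribution of multiple jumps

**Lemma 2.** *Let $\eta,h\to0$. On $[-B,B]$, where $B=2\log(1/\eta)$, let $p\ge\eta^{-2}$ be a step function with at most three pieces. Let $\hat a,\hat c,\hat q(x)$ have errors $O_P(h^{s+2}),O_P(h^{s+1}),O_P(h^s)$. They may depend on the data of this round. Then*
$$
\hat\mu(x)-\mu(x)=O_P\bigl(h^s+\eta+U_\eta^{-2s}\bigr).
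$$
*If $s\ge3$, then*
$$
\hat\mu(x)-\mu(x)=\frac1{Tc}\int_{-B}^B(Lq^-)(x+a-y)\,p(y)^{-1/2}dW(y)+o_P(\eta)+O_P\bigl(h^s+U_\eta^{-2s}\bigr).
$$

*Proof.* Let $\varrho=(\eta^2p)^{-1/2}\mathbf 1_{[-B,B]}\le1$ and
$$
G(u)=\int e^{iuy}\varrho(y)\,dW(y),\qquad z(u)=\frac{\eta\,iu(1+iu)G(u)}{\mathcal FM(u)},\qquad d(u)=\log\frac c{\hat c}+i(a-\hat a)u.
$$
By (2.3) and the decay of $\mathcal O$, on $[-U,U]$ we have
$$
\hat Q=e^{T\mathcal F\mu}e^d(1+z+b),\qquad |b|\lesssim U^2e^{-B},\qquad z(0)=b(0)=0 .
$$

Sobolev's inequality gives
$$
\mathbb E\sup_{|u|\le U}|G(u)|^2\lesssim\int_{-U}^U\mathbb E\bigl(|G|^2+|G'|^2\bigr)\lesssim UB^3.
$$
Since $U\le\eta^{-4/13}$, we have
$$
\eta U^{5/2}B^{3/2}\to0. \tag{6.3}
$$
Thus $z$ tends to zero in probability uniformly on $[-U,U]$, and so do $b$ and $d$. With probability tending to one, therefore, $\log\hat Q=T\mathcal F\mu+d+\log(1+z+b)$ with the principal branch on the right. As $e^{T\mathcal F\mu}=1+\mathcal Fq$, we obtain
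$$
\log\hat Q-\hat Q+1=(T\mathcal F\mu-\mathcal Fq)-z\,\mathcal Fq-\tfrac12z^2+O\bigl(|z|^3+|b|+|d|\bigr). \tag{6.4}
$$
We integrate each term against $e^{-iux}/(2\pi)$ over $[-U,U]$.

*The deterministic term.* We have $|T\mathcal F\mu-\mathcal Fq|\lesssim|\mathcal F\mu|^2$ and $\|\mu^{(s)}\|_2\le R$. Fourier inversion shows that the integral is $T\mu(x)-q(x)+O(U^{-2s})$. Moreover $U^{-2s}\le h^s+U_\eta^{-2s}$.

*The linear term.* By the Itô isometry and Plancherel's identity, its second moment is
$$
\lesssim\eta^2\int_{-U}^U(u^2+u^4)|\mathcal Fq(u)|^2du\lesssim\eta^2U^{2(2-s)_+}.
$$
So the term is $O_P(\eta)$ for $s\ge2$. For $s=1$ it is $O_P(\eta U)$, and $\eta U\le U_\eta^{-9/4}\le U_\eta^{-2s}$.

*The quadratic term.* It has the form $\int wG^2$ with deterministic $w$ and $|w(u)|\lesssim\eta^2(u^2+u^4)\mathbf 1_{|u|\le U}$. The function $\varrho^2$ has total variation $O(1)$, so $|\mathbb EG(u)^2|=|\mathcal F(\varrho^2)(2u)|\lesssim1/|u|$. The mean is thus $O(\eta^2U^4)$. By the formula for Gaussian fourth moments and Young's inequality, the variance is at most
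$$
2\iint|w(u)w(v)|\,|\mathcal F(\varrho^2)(u-v)|^2\,du\,dv\le2\|w\|_2^2\,\|\mathcal F(\varrho^2)\|_2^2\lesssim\eta^4U^9B.
$$
The term is therefore $O_P(\eta^2U^{9/2}B^{1/2})=O_P(U_\eta^{-2s})$.

*The remainder.* We have $\mathbb E\int|z|^3\lesssim\eta^3U^7B^{3/2}$, which is $o(\eta^2U^{9/2})$ by (6.3). Further, $\int|b|\lesssim U^3\eta^2=o(\eta)$ and $\int|d|=O_P(Uh^{s+1}+U^2h^{s+2})=O_P(h^s)$. This proves the first claim.

For the second claim note that $\mathcal Fq/\mathcal FM=-c^{-1}e^{-iau}\mathcal Fq^-$. Hence
$$
-z\,\mathcal Fq=\eta\,c^{-1}e^{-iau}\,\mathcal F(Lq^-)\,G .
$$
The linear term is thus $T$ times the stated stochastic integral, with $Lq^-$ restricted to frequencies in $[-U,U]$. For $s\ge3$ this restriction changes $Lq^-$ by $O(1/U)$ in $L^2$, so it changes the integral by $o_P(\eta)$. ∎

### 6.3 Stability on a bounded range

**Lemma 3.** *There is a constant $b\ge1$ with the following property. Let $B\ge b$ and $Br\le1/b$. If $\mu,\tilde\mu\in\mathcal G_s$ satisfy $d_B((c,q),(\tilde c,\tilde q))\le r$, with $d_B$ from (3.5), then*
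$$
|\tilde\mu(x)-\mu(x)|\lesssim r+(Br)^{1+\kappa}+e^{-\kappa B}\tau,\qquad \tau=\int_{|y|>B-b}\mu .
$$

*Proof.* Put $D=\tilde q-q$, $H=D+D*q^-$ and $m=\|\tilde\mu-\mu\|_1$. The exponential series gives $\|D\|_1\lesssim m$. The hypothesis and (6.1) give $\|D\|_1\lesssim Br+e^{-B}$. The same two bounds hold for $\|H\|_1$, so $\|H\|_1\le\frac12$ if $b$ is large.

We have $e^{T\mathcal F(\tilde\mu-\mu)}=1+\mathcal FH$. Two continuous logarithms which vanish at infinity coincide, so
$$
T(\tilde\mu-\mu)=\log(\delta+H).
$$

Let $I=[-B+b,B-b]$. Splitting $D$ into its parts inside and outside $[-B,B]$ and using (6.1), we find $\int_I|H|\lesssim Br+e^{-b}m$. The higher terms of the series have $L^1$ norm $O(\|H\|_1^2)$. Therefore, with a constant independent of $b$,
$$
m_I:=\int_I|\tilde\mu-\mu|\lesssim Br+(e^{-b}+1/b)\,m .
$$

Both densities are nonnegative, and $|\int(\tilde\mu-\mu)|=|\log(\tilde c/c)|/T\lesssim r$. Hence
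$$
\int_{I^c}|\tilde\mu-\mu|\le\int_{I^c}(\tilde\mu-\mu)+2\tau\le O(r)+m_I+2\tau .
$$
Thus $m\le2m_I+O(r)+2\tau$. Fixing $b$ large, we conclude that $m\lesssim Br+\tau$.

By (6.2) and the hypothesis,
$$
|H(x)|\lesssim|D(x)|+\int|D(y)|e^{-\kappa|y|}dy\lesssim r+e^{-\kappa B}m .
$$
The higher terms of the series at $x$ are $O(\|H\|_\infty\|H\|_1)=O(m^{1+\kappa})$, again by (6.2). The claim follows because $Be^{-\kappa B}\lesssim1$ and $\tau^\kappa\lesssim e^{-\kappa B}$. ∎

### 6.4 Local alternatives

The next lemma is standard. Part (ii) is also known as fully adaptive composition in Gaussian differential privacy [12].

**Lemma 4.** *Fix a design, and let $P$ be the law of the data under $\mu\in\mathcal G_s$.*

*(i) Let $\tilde P$ be a mixture of laws of models in $\mathcal G_s$ whose values of $\vartheta$ differ from that of $\mu$ by at least $\Delta$. If $\sup_E|P(E)-\tilde P(E)|<1-2\alpha$, then $\ell(\vartheta)\ge\Delta$.*

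*(ii) Let $\tilde P$ belong to a single model, and suppose that always $\sum_j\int(\tilde{\mathcal O}-\mathcal O)^2p_j\le v$. Then $\tilde P(E)\le\Phi(\Phi^{-1}(P(E))+\sqrt v)$ for all events $E$. In particular $\sup_E|P(E)-\tilde P(E)|\le\sqrt v$.*

*Proof.* (i) An honest interval shorter than $\Delta$ would contain $\vartheta(\mu)$ with probability at least $1-\alpha$ under $P$ and at most $\alpha$ under $\tilde P$.

(ii) Let $V_j=\int(\tilde{\mathcal O}-\mathcal O)^2p_j$. Under $P$, round $j$ contributes $\sqrt{V_j}\,\xi_j-V_j/2$ to the log-likelihood ratio, where $\xi_j$ is standard normal given the past. Append one normal observation with variance one, whose mean is zero under $P$ and $(v-\sum V_j)^{1/2}$ under $\tilde P$. The enlarged experiment has $\sum V_j=v$.

Successive conditioning gives $\mathbb E\exp(i\theta\sum\sqrt{V_j}\,\xi_j+\theta^2v/2)=1$ for all real $\theta$. The log-likelihood ratio thus has law $N(-v/2,v)$ under $P$. Apply the Neyman–Pearson lemma. ∎

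**Lemma 5.** *Let $y_0=0$ for $\vartheta\in\{\gamma,\lambda\}$ and $y_0=x$ for $\vartheta=\mu(x)$. Let $\mu$ satisfy (2.1) strictly, with $\mu(y_0)>0$. There are $\beta_0,h_0>0$, depending on $\mu$, such that for $h\le h_0$ and $0<t\le\beta_0h^{s+k}$ some $\tilde\mu\in\mathcal G_s$ satisfies $\tilde\vartheta=\vartheta+t/T$, $\|\tilde\mu-\mu\|_*\lesssim th^{-s-k}$ and*
$$
|\tilde{\mathcal O}-\mathcal O|(y)\le\Gamma\bigl(ce^t\,\mathbf 1_{|y-a-y_0|\le2h}+Ch\bigr),\qquad \|\tilde{\mathcal O}-\mathcal O\|_2^2\le2h\Gamma^2. \tag{6.5}
$$
*Here $\Gamma\lesssim th^{2-k}$, and $\Gamma=t/2$ for $\vartheta=\gamma$. For small fixed $\beta_1$, the constants can be chosen uniformly over the family $\mu_\theta(y)=\beta_1e^{-(y-\theta)^2}$, $\theta\in[0,1]$, whose drifts $\beta_1\sqrt\pi(e^{1/4-\theta}-1)$ fill an interval.*

*Proof.* Define $g$ and $r$ as follows, where $Lg$ is taken in the sense of distributions.

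| $\vartheta$ | $g(y)$ | $Lg$ |
|---|---|---|
| $\gamma$ | $-\frac t2\operatorname{sgn}(y)\,\zeta(y/h)$ | $t(\delta-\delta')+r$ |
| $\lambda$ | $-\frac t2\lvert e^y-1\rvert\,\zeta(y/h)$ | $-t\delta+r$ |
| $\mu(x)$ | $\frac t2(y-x)^2\,\zeta((y-x)/h)$ | $r$ |

In each case $r$ is smooth, is supported in $[y_0-h,y_0+h]$ and satisfies $\|r^{(j)}\|_\infty\lesssim th^{-k-j}$ for $j\le s$. Put $\Gamma=\|g\|_\infty$ and $\tilde\mu=\mu+r/T$. For small $\beta_0$ and $h_0$, all densities $\mu+vr/T$ with $v\in[0,1]$ lie in $\mathcal G_s$. This choice is uniform over the family $(\mu_\theta)$.

The distribution $Lg$ annihilates $1$ and $e^{-y}$. Hence $(\int r,\int e^{-y}r)$ equals $(-t,0)$, $(t,t)$ and $(0,0)$ in the three cases. In the third case $r(x)=t$. It follows that $\tilde\vartheta=\vartheta+t/T$ and $T(\tilde\psi-\psi)=\mathcal F(Lg)$.

Let $M_v$ be the measure (2.4) of $\mu+vr/T$, and let $\bar M=\int_0^1M_v\,dv$. Since $\psi$ is linear in $\mu$,
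$$
e^{T\tilde\psi}-e^{T\psi}=T(\tilde\psi-\psi)\,\mathcal F\bar M=iu(1+iu)\,\mathcal Fg\,\mathcal F\bar M .
$$
By (2.3), $\tilde{\mathcal O}-\mathcal O=g*\bar M$. The probability measure $\bar M$ is the sum of a measure of mass at most $ce^t$ on $[a-h,a+h]$ and a measure with bounded density. This gives (6.5). ∎

### 6.5 Alternatives that agree near the money

We now need to prescribe the change of $\mathcal O$ exactly while keeping the Lévy density nonnegative. We start from compound geometric laws, whose convolution inverse is explicit.

**Lemma 6.** *There is $\beta_2>0$ with the following property. Let $f\ge0$, $g\in C_c^\infty$ and $D=Lg$ satisfy $|D|\le f/6$ and $\|f\|_*+\|D\|_*\le\beta_2$. Put*
$$
T\mu=\sum_{j\ge1}\frac{f^{*j}}j,\qquad H=D-D*f,\qquad T\tilde\mu=T\mu+\log(\delta+H).
$$
*Then $\mu,\tilde\mu\in\mathcal G_s$, both models have the same $\gamma$ and $\lambda$, and $\tilde{\mathcal O}-\mathcal O=c\,g(\cdot-a)$.*

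*Proof.* We have $|H|\le(f+f*f)/6$ and $1-(z+z^2)/6=(1-z/2)(1+z/3)$. Hence
$$
|\log(\delta+H)|\le\sum_{j\ge1}\frac1j\Bigl(\frac{f+f*f}6\Bigr)^{*j}=\sum_{j\ge1}\frac{2^{-j}+(-3)^{-j}}j\,f^{*j}\le T\mu. \tag{6.6}
$$
So $\tilde\mu\ge0$. Both densities have $\|\cdot\|_*$ norm $O(\beta_2)$ and thus lie in $\mathcal G_s$.

The integrals of $D$ against $1$ and $e^{-y}$ vanish. The same then holds for $H$ and its convolution powers, so $\gamma$ and $\lambda$ are unchanged.

Finally $(\delta+q)*(\delta-f)=\delta$, and therefore $\delta+\tilde q=(\delta+q)*(\delta+H)=\delta+q+D$. Thus $\tilde M-M=c\,(Lg)(\cdot-a)$, and (2.3) gives the last claim. ∎

Below, $A'=A+TR+|x|+2$. All perturbations $g$ are supported in $[A'-1,\infty)$ or in its image under $y\mapsto x-y$. Consequently $\tilde{\mathcal O}=\mathcal O$ on $[-A,A]$ and $D(x)=0$.

**Lemma 7.** *In the setting of Theorem 3, $\ell(\mu(x))\gtrsim\eta+U_\eta^{-2s}$, even if $\mathcal O$ is known exactly on $[-A,A]$.*

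*Proof.* Use Lemma 6 with $f$ a small fixed multiple of $1/\cosh(2y)$. Let $\beta$ be a small constant.

*The term $\eta$.* The function $Lf$ is analytic and not identically zero. So some $g_0\in C_c^\infty((A',A'+1))$ has $(g_0*Lf)(x)\ne0$. For $g=\beta\eta g_0$,
$$
T(\tilde\mu-\mu)(x)=-\beta\eta\,(g_0*Lf)(x)+O(\eta^2),\qquad \eta^{-2}\|\tilde{\mathcal O}-\mathcal O\|_2^2\le\beta^2\|g_0\|_2^2 .
$$
Lemma 4 gives $\ell(\mu(x))\gtrsim\eta$.

*The term $U_\eta^{-2s}$.* Let
$$
h=1/U_\eta,\qquad m=\tfrac1{10}\log(1/\eta),\qquad N=\lfloor m/(2h)\rfloor,\qquad y_j=A'+(2j-1)h.
$$
For $\omega\in\{-1,1\}^N$ put
$$
g_+(y)=\beta m^{-1/2}h^{s+2}\sum_{j=1}^N\omega_j\,\zeta^{(s)}\Bigl(\frac{y-y_j}h\Bigr),\qquad g=g_++g_+(x-\cdot).
$$
On the support of $g$ we have $f\gtrsim\eta^{1/5}$, whereas $|D|\lesssim h^s=o(\eta^{1/5})$. Also $\|D^{(j)}\|_2+\|D^{(j)}\|_\infty\lesssim\beta h^{s-j}$ for $j\le s$. So Lemma 6 applies for every $\omega$.

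The function $g$ is the $s$-th derivative of a function with $L^2$ norm $O(h^{2s+2})$. Moving all derivatives onto $f$ gives $\|D*f\|_2+\|D*f\|_\infty\lesssim h^{2s+2}$. The terms $H^{*j}/j$ with $j\ge3$ contribute at most $O(\|H\|_2^2\|H\|_1)=O(h^{3s}\sqrt m)$. Hence
$$
T(\tilde\mu-\mu)(x)=-\tfrac12(D*D)(x)+o(h^{2s}).
$$
Only the cross terms between the two halves of $g$ contribute at $x$, and
$$
\tfrac12(D*D)(x)=\int(g_+''-g_+')(g_+''+g_+')=\|g_+''\|_2^2-\|g_+'\|_2^2\asymp\beta^2h^{2s}.
$$
Thus $|\tilde\mu(x)-\mu(x)|\gtrsim\beta^2h^{2s}$ for every $\omega$, once $\eta$ is small.

The normalized signal $\eta^{-1}(\tilde{\mathcal O}-\mathcal O)$ equals $\sum_j\omega_je_j$ with orthogonal $e_j$. Their common squared norm is $v\asymp\beta^2h^{2s+5}/(m\eta^2)$. For the uniform mixture $\tilde P$ over $\omega$,
$$
\mathbb E_P\bigl[(d\tilde P/dP)^2\bigr]=(\cosh v)^N\le e^{Nv^2/2},\qquad Nv^2\lesssim\frac{\beta^4h^{4s+9}}{m\eta^4}\lesssim\beta^4 .
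$$
For small $\beta$, Lemma 4(i) gives $\ell(\mu(x))\gtrsim h^{2s}$. ∎

**Lemma 8.** *For all sufficiently large $A$ there are $\mu,\tilde\mu\in\mathcal G_s$ with $\tilde{\mathcal O}=\mathcal O$ on $(-\infty,A]$ and*
$$
|\tilde\mu(x)-\mu(x)|\gtrsim e^{-A(2s+1)/(s+1)}.
$$

*Proof.* Let $h=e^{-A'/(s+1)}$, $\phi(t)=(1+t^2)\zeta(t)$ and $g_0(t)=\zeta(2t)$. Put
$$
f(y)=\beta h^s\Bigl(\phi\bigl(\tfrac{y-A'}h\bigr)+\phi\bigl(\tfrac{y-x+A'}h\bigr)\Bigr),\qquad g(y)=\beta^2h^{s+2}g_0\bigl(\tfrac{y-A'}h\bigr).
$$
Since $h^{s+1}e^{A'}=1$, we have $\|f\|_*+\|D\|_*\lesssim\beta$. On the support of $g$ we have $f\ge\beta h^s$ and $|D|\lesssim\beta^2h^s$. So Lemma 6 applies for a small fixed $\beta$, and the option functions agree on $(-\infty,A]$.

Expand $\log(\delta+H)$ in convolution powers of $D$ and $f$. The terms of degree at most two are $D-D*f-\frac12D*D$, and both $D$ and $D*D$ vanish at $x$. As in (6.6), the terms of higher degree are bounded by
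$$
\sum_{j\ge3}f^{*j}(x)\lesssim\|f\|_\infty\|f\|_1^2\lesssim h^{3s+2}.
$$
Finally $\phi(t)=1+t^2$ on the support of the even function $g_0$, so
$$
(D*f)(x)=\beta^3h^{2s+1}\int(g_0''-hg_0')(t)\,(1+t^2)\,dt=2\beta^3h^{2s+1}\int g_0 .
$$
For large $A$ this term dominates. Hence $|\tilde\mu(x)-\mu(x)|\gtrsim h^{2s+1}\asymp e^{-A(2s+1)/(s+1)}$. ∎
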